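\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rs}{\mathfrak{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ps}{\pi^\star}

\title{A Covariance Proof of the KL Guarantee\\ for Offline Preference-based RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Dann and Marinov (2025) showed that, under realizability, boundedness, coverage and curvature conditions, a policy with small excess preference loss is close in KL divergence to a benchmark policy. We give a simpler proof of their theorem. The forward and reverse KL divergences add up to the covariance between the likelihood ratio and its logarithm, and three elementary inequalities lead from this covariance to the excess loss. The argument involves no partition function and no Taylor expansion. Under the same assumptions it also gives a stronger conclusion: it controls both directions of the divergence, removes the square-root terms, and divides the exponent by four.
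\end{abstract}

\section{Introduction}

Offline methods for learning from human preferences, such as DPO \citep{rafailov} and IPO \citep{azar}, fit a policy by minimizing a classification loss on a fixed set of compared responses. This loss sees a policy only through differences of its log-probabilities, so it takes an argument to show that a small loss yields a good distribution over responses. \citet[Theorem~3.6]{adm} supply such a guarantee for a broad family of losses, by bounding the KL divergence between a benchmark $\ps$ and any approximate loss minimizer $\pi$.

Most of their proof deals with one obstacle. The loss controls $\log(\pi/\ps)$ only up to a prompt-dependent shift, whereas the expression $\KL(\ps\|\pi)=-\E_{\ps}\log(\pi/\ps)$ depends on that shift. They recover the shift from a ratio of partition functions, which they estimate by expanding the exponential to second order. \citet{yun} later obtained a faster rate for the logistic loss, again through a quadratic approximation.

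We observe that the obstacle disappears once the reverse divergence is added. With $h=\log(\pi/\ps)$,
\[
\KL(\ps\|\pi)+\KL(\pi\|\ps)=\Cov_{\ps}(e^h,h).
\]
The right side is at most $\Var_{\ps}(h)$ times the largest slope of the exponential on the range of $h$, and a variance does not depend on the shift. This leads to two contributions.

\begin{enumerate}
\item We give a short, self-contained proof of the theorem of \citet{adm}, with its stated constants and no additional assumptions. Section~\ref{sec:analysis} contains the entire argument.
\item The same proof bounds the sum of the two divergences linearly in the excess loss, with a factor $e^{\Rs/4}$ in place of $e^{\Rs}/2$, where $\Rs$ is the range parameter. An example shows that this exponent is optimal.
\end{enumerate}

\section{Problem Setup}

\paragraph{Preference data.}
We work in the setting of \citet{adm}. A prompt $x$ is drawn from $D_x$. Two responses $y,y'$ in a discrete set $\cY$ are then drawn independently from $D_y(\cdot|x)$, and a label $\omega\in\{-1,1\}$ is drawn from $D_\omega(\cdot|x,y,y')$. An expectation without subscripts refers to this process.

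\paragraph{Policies and losses.}
Fix a class $\Pi$ of policies, each mapping prompts to distributions on $\cY$, a positive base policy $\mu$ that may be unnormalized, and a loss $\ell:[-\Rs,\Rs]\to[0,\infty)$. The margin and the population loss of $\pi\in\Pi$ are
\[
\omega^{\pi,\mu}(x,y,y')=\log\frac{\pi(y|x)}{\mu(y|x)}-\log\frac{\pi(y'|x)}{\mu(y'|x)},
\qquad
L_\mu(\pi)=\E\big[\ell(\omega\cdot\omega^{\pi,\mu})\big].
\]
With the reference policy as $\mu$, the logistic loss gives DPO and the squared loss gives IPO. The reward associated with $\pi$ is $R_\pi(x,y)=\log\pi(y|x)$. Divergences, variances and covariances are always taken over responses at a fixed prompt. For example, $\KL(\ps\|\pi)$ stands for $\KL(\ps(\cdot|x)\|\pi(\cdot|x))$.

\section{Analysis Framework and Main Results}

We first recall the assumptions of \citet{adm}, keeping their numbering, and then state the guarantee.

\subsection{Analysis Framework}

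\paragraph{Modeling assumptions.}
The first three conditions fix the scale of the problem and identify the benchmark.

\begin{assumption}[Boundedness]\label{a:bound}
For every $\pi\in\Pi$ and all $x,y,y',\omega$, we have $|R_\pi(x,y)|\le\Rs/4$, $|\log\mu(y|x)|\le\Rs/4$ and $\ell(\omega\cdot\omega^{\pi,\mu})\le B$.
\end{assumption}

Thus all margins lie in $[-\Rs,\Rs]$ and all response probabilities of policies in $\Pi$ lie in $[e^{-\Rs/4},1]$. In particular, $\cY$ is finite.

\begin{assumption}[Realizability]\label{a:real}
Some $\ps\in\Pi$ satisfies, for all $x,y,y'$,
\[
\omega^{\ps,\mu}(x,y,y')=\operatorname*{argmin}_{v\in[-\Rs,\Rs]}\E[\ell(\omega v)\mid x,y,y'].
\]
\end{assumption}

\begin{assumption}[Proper loss]\label{a:proper}
For some function $g_\ell$ and every $\eta\in[0,1]$, the minimizer of $v\mapsto\eta\ell(v)+(1-\eta)\ell(-v)$ is $g_\ell(\eta)$.
\end{assumption}

We will not need Assumption~\ref{a:proper} or the bound $B$.

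\paragraph{Coverage and curvature.}
For $\pi\in\Pi$, define the reward error and its centered version by
\[
\Delta R(x,y)=\log\frac{\pi(y|x)}{\ps(y|x)},
\qquad
\Delta\bar R(x,y)=\Delta R(x,y)-\E_{y'\sim D_y(\cdot|x)}\Delta R(x,y').
\]

\begin{assumption}[Coverage]\label{a:cov}
There is a constant $C\ge0$ such that every $\pi\in\Pi$ satisfies
\[
\E_x\E_{y\sim\ps}\big[\Delta\bar R(x,y)^2\big]\le C\,\E_x\E_{y\sim D_y}\big[\Delta\bar R(x,y)^2\big].
\]
\end{assumption}

\begin{assumption}[Curvature]\label{a:curv}
For $\pi\in\Pi$, there is a constant $c_\mu>0$ such that, with $v=\omega^{\pi,\mu}(x,y,y')$ and $v^\star=\omega^{\ps,\mu}(x,y,y')$,
\[
L_\mu(\pi)-L_\mu(\ps)\ge\E\big[\omega\,\ell'(\omega v^\star)(v-v^\star)\big]+\frac{c_\mu}{2}\E\big[(v-v^\star)^2\big].
\]
\end{assumption}

As in the original, this last condition presupposes that the derivatives appearing in it exist.

\subsection{Main Results}

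\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:bound}, \ref{a:real}, \ref{a:cov} and~\ref{a:curv} hold, and let $\pi\in\Pi$ satisfy $L_\mu(\pi)-L_\mu(\ps)\le\epsilon$. Then
\begin{equation}\label{eq:new}
\E_x\big[\KL(\ps\|\pi)+\KL(\pi\|\ps)\big]\le e^{\Rs/4}\cdot\frac{C\epsilon}{c_\mu}.
\end{equation}
In particular, the bound of \citet[Theorem~3.6]{adm} holds:
\begin{equation}\label{eq:old}
\E_x\big[\KL(\ps\|\pi)\big]\le\sqrt{\frac{\epsilon}{c_\mu}}+\sqrt{\frac{C\epsilon}{c_\mu}}+\frac{e^{\Rs}}{2}\cdot\frac{C\epsilon}{c_\mu}.
\end{equation}
\end{theorem}

\begin{remark}[Dependence on the range]
The exponent $\Rs/4$ cannot be reduced, even for the squared loss with $C=1$. Appendix~\ref{app:sharp} shows that the best factor in~\eqref{eq:new} has order $e^{\Rs/4}/\Rs$ for large $\Rs$. Appendix~\ref{app:logits} shows that~\eqref{eq:old} also holds if Assumption~\ref{a:bound} is imposed only on unnormalized logits. The proof of Theorem~\ref{thm:main} uses neither appendix.
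\end{remark}

\begin{remark}[Connections with prior results]
The passage from excess loss to reward error (Lemma~\ref{lem:loss}) is the argument of \citet[Lemma~4.1]{adm}, which we prove again in full. Our simplification concerns the passage from reward error to KL divergence. There, their Lemmas~4.2 and~4.3 split off a log-partition term, expand the exponential, linearize the logarithm, and apply Jensen's inequality and the triangle inequality several times. Lemma~\ref{lem:kl} replaces both.

The closest later work is that of \citet[Section~3]{yun}, who removed the square-root loss in the rate for preference maximum likelihood, with unspecified range-dependent constants. They write the divergence as $\E_{\ps}[e^h-1-h]$, a device they credit to Schulman, and then use a quadratic approximation. Comparisons between KL divergence and a second moment also appear outside preference learning. \citet[Lemma~4]{pedramfar} give one for both directions of the divergence between Gibbs distributions. The classical one is due to \citet[Lemma~1]{barron}: for $h=\log(q/p)$ and any constant $b$,
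\[
\KL(p\|q)\le\tfrac12e^{\|h-b\|_\infty}\E_p[(h-b)^2].
\]
This inequality could also replace the two lemmas, and would bound the forward divergence with the factor $e^{\Rs/2}/2$. That route is short too, and our saving over it lies in the ingredients. It needs one inequality to dispose of the normalization, a second-order Taylor estimate, and a uniform bound on the centered error. We need only a first-order estimate, together with an identity that the first step already requires.

The tools we use are classical. The symmetrized divergence goes back to \citet{jeffreys}, and comparing exponentials at two independent copies is a standard step in the entropy method for concentration \citep[Chapter~6]{blm}. Our contribution is to observe that they suffice here.
\end{remark}

\section{Analysis}\label{sec:analysis}

The proof compares two variances of $\Delta R$. By curvature, the excess loss controls the variance under $D_y$. By boundedness, the variance under $\ps$ controls the divergences. Coverage connects the two. Both of our lemmas use the following identity, obtained by multiplying out its right side: if $y,y'$ are independent draws from $p$, then
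\begin{equation}\label{eq:pair}
\Cov_p(f,g)=\tfrac12\E_{y,y'\sim p}\big[(f(y)-f(y'))(g(y)-g(y'))\big].
\end{equation}

\begin{lemma}\label{lem:loss}
Under the hypotheses of Theorem~\ref{thm:main}, $\E_x\Var_{D_y}(\Delta R)\le\epsilon/c_\mu$.
\end{lemma}

\begin{proof}
Fix $x,y,y'$, and let $v,v^\star\in[-\Rs,\Rs]$ be as in Assumption~\ref{a:curv}. By Assumption~\ref{a:real}, $v^\star$ minimizes the conditional loss on this interval. The derivative of the conditional loss at $v^\star$ in the direction $v-v^\star$ is therefore nonnegative:
\[
\E[\omega\,\ell'(\omega v^\star)\mid x,y,y']\,(v-v^\star)\ge0.
\]
So we may drop the linear term in Assumption~\ref{a:curv}. The base policy cancels in $v-v^\star$, leaving $\Delta R(x,y)-\Delta R(x,y')$. Hence, by~\eqref{eq:pair},
\[
\epsilon\ge\frac{c_\mu}{2}\E\big[(\Delta R(x,y)-\Delta R(x,y'))^2\big]=c_\mu\E_x\Var_{D_y}(\Delta R).\qedhere
\]
\end{proof}

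The second lemma concerns a single prompt.

\begin{lemma}\label{lem:kl}
Let $p,q$ be positive distributions on a finite set, and suppose that $h=\log(q/p)\le a$. Then
\[
\KL(p\|q)+\KL(q\|p)=\Cov_p(e^h,h)\le e^a\Var_p(h).
\]
\end{lemma}

\begin{proof}
Since $pe^h=q$, the covariance equals $\E_q h-\E_p h$, which is the sum of the two divergences. For $s,t\le a$ we have $(e^s-e^t)(s-t)\le e^a(s-t)^2$, because the exponential has slope at most $e^a$ on $(-\infty,a]$. Take $s=h(y)$ and $t=h(y')$, average, and apply~\eqref{eq:pair} to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi\le1$ and $\ps\ge e^{-\Rs/4}$, we have $\Delta R\le\Rs/4$. A variance is at most the second moment about any other center, so $\Var_{\ps}(\Delta R)\le\E_{\ps}[\Delta\bar R^2]$, while $\Var_{D_y}(\Delta R)=\E_{D_y}[\Delta\bar R^2]$ by definition. Therefore
\begin{align*}
\E_x\big[\KL(\ps\|\pi)+\KL(\pi\|\ps)\big]
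&\le e^{\Rs/4}\,\E_x\Var_{\ps}(\Delta R)&&\text{(Lemma~\ref{lem:kl})}\\
&\le e^{\Rs/4}\,C\,\E_x\Var_{D_y}(\Delta R)&&\text{(Assumption~\ref{a:cov})}\\
&\le e^{\Rs/4}\,C\epsilon/c_\mu&&\text{(Lemma~\ref{lem:loss}),}
\end{align*}
which is~\eqref{eq:new}. If $|\cY|=1$, then~\eqref{eq:old} is trivial. Otherwise some response has probability at most $1/2$, so $e^{\Rs/4}\ge2$ and hence $e^{\Rs/4}\le e^{\Rs}/2$. Since $\KL(\pi\|\ps)\ge0$, \eqref{eq:old} follows from~\eqref{eq:new}.
\end{proof}

\section{Discussion}

A preference loss measures reward errors through their differences across pairs of responses. By~\eqref{eq:pair}, the symmetrized divergence is also an average over pairs, which is why the two can be compared without estimating a normalizing constant. One consequence is that coverage of $\ps$ alone controls the reverse divergence as well, although that divergence is an expectation under the learned policy. The price is the exponential factor, and Appendix~\ref{app:sharp} shows that removing it would require stronger assumptions.

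\appendix

\section{The optimal dependence on the range}\label{app:sharp}

\paragraph{Upper bound.}
For $a>0$, the factor $e^a$ in Lemma~\ref{lem:kl} can be replaced by
\[
\kappa(a)=\int_0^1e^{ta}\,dt=\frac{e^a-1}{a}.
\]
To see this, let $m=\E_ph=-\KL(p\|q)$. Since $m\le0$ and $h\le a$,
\begin{equation}\label{eq:kappa}
\begin{aligned}
\Cov_p(e^h,h)&=\E_p\big[(e^h-e^m)(h-m)\big]\\
&=\E_p\Big[(h-m)^2\int_0^1e^{th+(1-t)m}\,dt\Big]\le\kappa(a)\Var_p(h).
\end{aligned}
\end{equation}
Thus~\eqref{eq:new} holds with the factor $4(e^{\Rs/4}-1)/\Rs$.

\paragraph{Lower bound.}
Let $\Rs>4\log2$, and put $s=e^{-\Rs/4}$ and $\lambda=\log\frac{1-s}{s}\in(0,\Rs/4)$. Take one prompt, two responses, and
\[
\ps=\mu=D_y=(s,1-s),\qquad\pi=(1-s,s),\qquad\Pi=\{\ps,\pi\}.
\]
Let $\omega$ be an independent uniform sign and let $\ell(z)=(z-1)^2$. The conditional loss at margin $v$ is $1+v^2$, which is minimized at $\omega^{\ps,\mu}=0$. All five assumptions hold, with $B=(1+\Rs)^2$, $C=1$ and $c_\mu=2$.

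Here $\Delta R=(\lambda,-\lambda)$. By~\eqref{eq:pair}, the excess loss of $\pi$ is $\epsilon=2\Var_{D_y}(\Delta R)=8s(1-s)\lambda^2$. Also $\KL(\ps\|\pi)=(1-2s)\lambda$, so
\[
\frac{\KL(\ps\|\pi)}{C\epsilon/c_\mu}=\frac{1-2s}{4s(1-s)\lambda}\ge\frac{e^{\Rs/4}-2}{\Rs}.
\]
The best factor therefore has order $e^{\Rs/4}/\Rs$ as $\Rs\to\infty$, even for the forward divergence alone.

\section{Unnormalized rewards}\label{app:logits}

\citet{adm} define rewards as log-probabilities, and we have followed them. Suppose instead that $\cY$ is finite and $\pi(y|x)\propto\exp R_\pi(x,y)$, with the bound $|R_\pi|\le\Rs/4$ imposed only on these logits. We check that~\eqref{eq:old} still holds.

Keep the notation $\Delta R=\log(\pi/\ps)$. The unnormalized weights of $\pi$ and $\ps$ are within a factor $e^{\Rs/2}$ of each other, and so are their sums. Hence $\Delta R\le\Rs$ and $|\Delta R(x,y)-\Delta R(x,y')|\le\Rs$. The margins still lie in $[-\Rs,\Rs]$, so Lemma~\ref{lem:loss} and the coverage step are unchanged, and they give
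\[
V:=\E_x\Var_{\ps}(\Delta R)\le C\epsilon/c_\mu.
\]
By~\eqref{eq:kappa}, $\E_x\KL(\ps\|\pi)\le\kappa(\Rs)V$. If $\Rs\ge2$, then $\kappa(\Rs)\le e^{\Rs}/2$. If $\Rs<2$, then~\eqref{eq:pair} gives $V\le\Rs^2/2<2$, so $V/2\le\sqrt V$, while convexity of the exponential gives $\kappa(\Rs)\le(1+e^{\Rs})/2$. In both cases
\[
\E_x\KL(\ps\|\pi)\le\sqrt V+\frac{e^{\Rs}}{2}V,
\]
which implies~\eqref{eq:old}.

\end{document}
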